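\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,algorithm}
\usepackage[round]{natbib}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{corrol}[theo]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathcal{P}_\alpha}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{The Price of Treating Curves as Vectors\\ in Learning from Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
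In this paper we ask what is gained by knowing that the attributes and labels of a learning problem are curves. We determine, up to constant factors, how many additional examples a multivariate method needs in order to match an arbitrary functional method on every distribution of smooth curves. Let the curves have Sobolev smoothness $\alpha$ and be densely sampled with noise variance $\sigma^2$, let $\eps$ be the accuracy, and put $k=\eps^{-1/(2\alpha)}$. The answer is $(k+\sigma^2)\log k/\eps$ for methods that ignore the order of the grid, and $(k+\sigma^2)k/\eps$ for methods that are equivariant under all rotations. It does not depend on the size of the grid. No model is assumed, but the functional method is evaluated under distortions of the curves of mean square $\eps$. We deduce sharp smoothness thresholds for learning with operator-valued kernels, and show that no multivariate method benefits from a smooth slope in the minimax theory of the functional linear model. If one-way functions exist, the advantage of functional methods in running time is superpolynomial.
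\end{abstract}

\section{Introduction}

In this paper, we study regression problems in which a curve has to be predicted from another curve. Both curves reach the learner as lists of noisy values on a fine grid, and there are two ways of using them. A multivariate method takes the lists as plain vectors. A functional method also uses the position of each value on the time axis, in order to smooth, to differentiate, or to build a kernel from an integral operator. Functional data analysis (FDA) rests on the conviction that the second way is better \citep{RS05,FV06}.

\citet{Kadri16} developed operator-valued kernels as a framework for nonlinear FDA. They singled out the choice between the two approaches as a central question of the field, and observed that it had been debated only on methodological and experimental grounds. Their own experiments favor the functional approach.

Much is now known about optimal rates with functional data. They have been found for mean curves \citep{CY11}, for linear models \citep{CY12,YY26}, for separable operator-valued kernels \citep{LMMG24} and for Lipschitz operators \citep{Liu26}. Some of these results bear on the debate. For instance, smoothing does not improve the rate for a mean curve observed on a common grid. Each of them, however, concerns one model, and its lower bound applies to functional and multivariate methods alike. Comparing two particular estimators does not settle the question either, because a better multivariate estimator might exist.

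Our aim is to compare the two approaches as a whole. Given any functional method, we ask for a multivariate method that predicts as well, to within $\eps$, on every distribution of smooth curves, and we count the additional examples it needs. With $k=\eps^{-1/(2\alpha)}$, which is the number of coefficients needed to describe one curve, this price is of order
\[
\frac{(k+\sigma^2)\log k}{\eps}\qquad\text{or}\qquad\frac{(k+\sigma^2)\,k}{\eps},
\]
according to whether the multivariate method ignores the order of the coordinates or the whole coordinate system. The functional viewpoint therefore has a provable value. This value does not grow when the grid is refined, and it shrinks as the curves become smoother. For very smooth curves and moderate noise it is close to $1/\eps$, the cost of estimating a single mean.

Section~\ref{sec:context} discusses earlier work and lists our contributions. Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:price} states the main theorem. Its upper bound is proved in Section~\ref{sec:upper} and its lower bound in Section~\ref{sec:lower}, which also treats running time. Section~\ref{sec:appl} applies the results to operator-valued kernels and to the linear model.

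\section{The Interplay of Symmetry and Smoothness}
\label{sec:context}

Two lines of research lie behind our results. The first describes a family of methods by its symmetries. \citet{Ng04} showed that rotation invariant methods can need a number of examples linear in the dimension $m$ to learn a function of one coordinate. In the work closest to ours, \citet{LZA21} separated convolutional from fully connected networks through lower bounds of order $m^2$ for orthogonally equivariant methods and of order $m$ for permutation equivariant ones. \citet{AB22} studied the cost of such symmetries for gradient descent. We borrow from these papers the definition of a class of methods by equivariance, and the principle that an equivariant method must learn a whole orbit of targets. Their bounds grow with $m$. Applied naively to curves, they would suggest that multivariate methods collapse on fine grids.

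The second line recovers a hidden order from the data. \citet{LeRoux07} learned the layout of the pixels of images, and the stringing method of \citet{CCMW11} reorders the coordinates of vectors so that FDA can be applied. \citet{GLZ15} found the rate for denoising a smooth matrix with unknown labels, and our denoising step is a least squares argument of their type. For general smooth curves, however, the order cannot be recovered. If all curves vanish around a few fixed times, the pieces between these times can be exchanged without any loss of smoothness, and each exchange may alter the output of a functional method. We must therefore count the arrangements that the data leave open, and show that this ambiguity can be fully exploited by an unfavorable target.

Our contributions are the following:
\begin{itemize}
\item we convert any functional method into a multivariate one, with a guarantee that holds distribution by distribution and does not depend on the size of the grid,
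\item we prove that the cost of this conversion is optimal for both kinds of symmetry, including the logarithm and the dependence on the noise,
\item we show, assuming one-way functions, that no conversion runs in polynomial time,
\item we find the smoothness from which the rate $n^{-1/2}$ of operator-valued kernel methods is available to multivariate methods, and the multivariate minimax rate of the functional linear model.
\end{itemize}

\section{Notations and Conventions}
\label{sec:notation}

We cut $[0,1]$ into $m$ equal cells and identify $\R^m$ with the step functions on these cells, so that $\|x\|^2=m^{-1}\sum_t x_t^2$. A curve $f$ is recorded through the vector $\bar f$ of its cell averages. Fix $\alpha>0$, let $H^\alpha$ be the Sobolev--Slobodeckij space on $[0,1]$, and put
\[
\|x\|_\alpha=\min\{\|f\|_{H^\alpha}:\bar f=x\}.
\]
This is a Hilbert norm on $\R^m$. It satisfies $\|x\|\le\|x\|_\alpha$, and the constant function $\one$ has $\|\one\|_\alpha=1$. We denote by $\Pa$ the set of laws of pairs $(X,Y)\in\R^m\times\R^m$ with $\|X\|_\alpha\le1$ and $\|Y\|_\alpha\le1$ almost surely. The letters $c$ and $C$ stand for positive constants that depend only on $\alpha$ and may change from line to line. Minimizers are always selected measurably.

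\begin{de}(examples, methods and risk)\\
Let $P$ be the law of a bounded pair $(X,Y)$ and let $F_P(X)=\E[Y\mid X]$. An example is a pair $(X+\sigma\xi,\,Y+\sigma\xi')$, where $\sigma\ge0$ and the coordinates of $\xi,\xi'$ are independent standard Gaussian variables, independent of $(X,Y)$. A method $A$ is a measurable, possibly randomized rule. It receives $n\ge0$ independent examples and the noisy attribute of a new pair $(X,Y)$, and returns $\widehat Y\in\R^m$. Its risk is
\[
R(A,P)=\E\|\widehat Y-F_P(X)\|^2 .
\]
\end{de}

Every method counts as functional, since it may use the time axis in any way it likes. Throughout the paper, $G$ is either the group $\mathfrak S_m$ of permutations of the cells or the orthogonal group $O(m)$. For $u,v\in G$, we write $P^{u,v}$ for the law of $(uX,vY)$.

\begin{de}(multivariate methods)\\
A method is $G$-multivariate if, for all $u,v\in G$, applying $u$ to all the attributes and $v$ to all the training labels changes the law of the prediction $\widehat Y$ into that of $v\widehat Y$. We call it order-blind when $G=\mathfrak S_m$ and rotation-blind when $G=O(m)$.
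\end{de}

The lasso and random forests, with symmetric tie-breaking, are order-blind. Ridge, principal component and reduced rank regression are rotation-blind. So is kernel ridge regression with a radial kernel times the identity. Since the noise is rotation invariant, a $G$-multivariate method $B$ satisfies
\begin{equation}\label{eq:inv}
R(B,P^{u,v})=R(B,P),\qquad u,v\in G .
\end{equation}
Table~\ref{tab:notation} collects the remaining notation.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
$h(p)$ & $\log p$ if $G=\mathfrak S_m$, and $p$ if $G=O(m)$\\
$r$ & the integer $\lceil\alpha\rceil$\\
$\Pi_V$ & orthogonal projection onto the subspace $V$\\
$\|\cdot\|_{op}$, $\|\cdot\|_F$ & operator norm and Frobenius norm\\
$a\asymp b$ & $cb\le a\le Cb$\\
\hline
\end{tabular}
\caption{Further notation.}
\label{tab:notation}
\end{table}

\section{The Price of a Multivariate Representation}
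\label{sec:price}

An arbitrary method might rely on details of the curves that are far smaller than the accuracy at stake. We therefore evaluate it under small distortions of the curves. When $G=\mathfrak S_m$, these are errors in the time stamps that hardly change the curves.

\begin{de}(tolerant risk and price)\\
The tolerant risk of a method $A$ is
\[
R_\eps(A,P)=\sup\big\{R(A,P^{u,v}):\ u,v\in G,\ \E\|uX-X\|^2\le\eps,\ \E\|vY-Y\|^2\le\eps\big\}.
\]
The price $N_G(\eps)$ is the least integer $N$ with the following property. For every $n\ge0$ and every method $A$ using $n$ examples, there is a $G$-multivariate method $B$ using $n+N$ examples such that
\[
R(B,P)\le R_\eps(A,P)+\eps\qquad\text{for all }P\in\Pa .
\]
\end{de}

These distortions are mild. The regression function of $P^{u,v}$ at $uX$ is $vF_P(X)$, and Jensen's inequality gives $\E\|vF_P(X)-F_P(X)\|^2\le\eps$. So if $F_P$ is $1$-Lipschitz,
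\begin{equation}\label{eq:lip}
\E\|F_P(uX)-vF_P(X)\|^2\le4\eps ,
\end{equation}
and the distortion amounts to a misspecification of size $4\eps$. We can now state our main result.

\begin{theo}\label{th:main}(price of treating curves as vectors)\\
For every $\alpha>0$ there are $\eps_0,c,C>0$ such that the following holds. Let $0<\eps\le\eps_0$, $\sigma\ge0$, $k=\eps^{-1/(2\alpha)}$ and
\begin{equation}\label{eq:dense}
m\ge Ck\,(1+\sigma^2/\eps).
\end{equation}
Then, for $G=\mathfrak S_m$ and for $G=O(m)$,
\[
c\,\frac{(k+\sigma^2)\,h(k)}{\eps}\ \le\ N_G(\eps)\ \le\ C\,\frac{(k+\sigma^2)\,h(k)}{\eps}.
\]
\end{theo}

Condition~\eqref{eq:dense} describes dense sampling: it allows one noisy curve to be smoothed to a mean squared error of order $\eps$. The two terms of the price have different origins. The term $\sigma^2h(k)/\eps$ pays for learning how to smooth. The term $kh(k)/\eps$, which is present even without noise, pays for choosing among the arrangements under which the curves look smooth.

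\begin{rem}
The theorem is not sensitive to the details of the definitions. In the lower bound, $A$ is a fixed $1$-Lipschitz map, so it tolerates all small perturbations and not only those coming from $G$. The lower bound also uses \eqref{eq:inv} only with $u=v$, so it covers methods that know which attribute cell corresponds to which label cell.
\end{rem}

\begin{rem}
Methods invariant under all invertible linear maps of the attributes do collapse on fine grids. If $\sigma>0$ and $n<m$, the $n+1$ noisy attributes are linearly independent. Any two such configurations are related by an invertible map, so the prediction cannot depend on the attributes.
\end{rem}

\section{Multivariate Learning from Functional Data}
\label{sec:upper}

We now build the multivariate method. It draws up a short list of arrangements of the coordinates, runs the functional method under each of them, and aggregates the results.

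\subsection{Candidate Arrangements}

We need two lemmas. The first is standard approximation theory. The second is the volume sampling bound of \citet{DW17}. Both are proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $1\le p\le m$. The grid can be cut into $p$ intervals, and these into $q\le p^r$ blocks in total, so that the following holds. There is a space $V=V_1\oplus\dots\oplus V_p$, where $V_j$ consists of vectors supported on the $j$-th interval and constant on its blocks, such that $1\le\dim V_j\le r$ and
\[
\|x-\Pi_Vx\|\le Cp^{-\alpha}\|x\|_\alpha,\qquad x\in\R^m .
\]
Moreover, the semi-axes $a_1\ge a_2\ge\dots$ of the ellipsoid $\{\|x\|_\alpha\le1\}$ satisfy $a_j\le C_0j^{-\alpha}$, where $C_0$ depends only on $\alpha$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $U\subset\R^J$ be a subspace of dimension $d_0\ge1$, and let $\bZ$ be a matrix with rows indexed by $J$. There is a set $S$ of $d_0$ rows such that the restriction map $U\to\R^S$ is bijective, and the matrix $\bM$ that has its columns in $U$ and agrees with $\bZ$ on $S$ satisfies
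\[
\|\bZ-\bM\|_F^2\le(d_0+1)\|\bZ-\Pi_U\bZ\|_F^2 .
\]
\end{lemma}

The next proposition is the core of the upper bound. The group $G$ is huge and the true arrangement is not identifiable, yet a list whose size does not depend on $m$ contains a good substitute for it.

\begin{prop}\label{prop:list}(a short list of arrangements)\\
Let $2\le p\le m$ and $\ell\ge1$. There is a procedure that maps $\ell$ vectors to a nonempty list $\mathcal L\subset G$ with $\log|\mathcal L|\le Cp\,h(p)$, and has the following property. Let $X$ be a random vector with $\|X\|_\alpha\le1$, let $g_0\in G$, and apply the procedure to $\ell$ independent copies of $g_0X+\sigma\xi$. With probability at least $1-2p^{-2\alpha}$, some $g\in\mathcal L$ satisfies
\begin{equation}\label{eq:list}
\E_X\|gg_0X-X\|^2\le C\Big(p^{-2\alpha}+\frac{(p+\sigma^2)h(p)}{\ell}+\frac{\sigma^2p}{m}\Big),
\end{equation}
where the expectation is over a new copy of $X$.
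\end{prop}

\pf Take $V$ and $q$ from Lemma~\ref{lem:approx}. Put $d=\dim V\le rp$ and $\nu=2\alpha\log p$, and let $\tau=Cp^{-\alpha}$ be the approximation bound of that lemma. For an $m\times\ell$ matrix, $\|\bM\|^2$ denotes the mean of the squared entries. The data form the matrix $g_0\bX+\sigma\Xi$, where the columns of $\bX$ are the copies $X_1,\dots,X_\ell$ of $X$.

\smallskip
\emph{Step 1: denoising.} Let $\widehat\bX$ be a matrix nearest to the data among those whose columns all lie in one space $gV$, $g\in G$. Put
\[
\delta=\|\widehat\bX-g_0\bX\|,\qquad \tau_0=\|\bX-\Pi_V\bX\|\le\tau,\qquad \Theta=\sup_{g\in G}\|\Pi_{gV+g_0V}\,\Xi\| .
\]
Comparing $\widehat\bX$ with $g_0\Pi_V\bX$ gives
\[
\delta^2\le\tau_0^2+2\sigma\langle\Xi,\widehat\bX-g_0\Pi_V\bX\rangle\le\tau_0^2+2\sigma\Theta(\delta+\tau_0),
\]
and hence $\delta\le\tau+2\sigma\Theta$.

If $G=\mathfrak S_m$, the space $gV$ is determined by an assignment of the cells to the $q$ blocks. So $m\ell\Theta^2$ is the maximum of at most $q^m$ chi-square variables, each with at most $2d\ell$ degrees of freedom. Since $\E e^{\chi^2_j/4}=2^{j/2}$, we have $m\ell\Theta^2\le4(m\log q+d\ell+\nu)$ with probability at least $1-e^{-\nu}$.

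If $G=O(m)$, then $m\ell\Theta^2\le2d\|\Xi\|_{op}^2$. The largest singular value $\|\Xi\|_{op}$ is at most $\sqrt m+\sqrt\ell+\sqrt{2\nu}$ with probability at least $1-e^{-\nu}$ \citep{Ver12}, and $\nu\le2\alpha m$. In both cases, with probability at least $1-p^{-2\alpha}$,
\begin{equation}\label{eq:delta}
\delta^2\le C\big(p^{-2\alpha}+\sigma^2h(p)/\ell+\sigma^2p/m\big).
\end{equation}

\smallskip
\emph{Step 2: templates.} From $\widehat\bX$ alone we construct a set $\mathcal T$ of matrices such that
\begin{equation}\label{eq:templ}
\log|\mathcal T|\le Cp\,h(p),\qquad \min_{\bM\in\mathcal T}\|\bM-\bX\|\le C(\tau+\delta).
\end{equation}
For the analysis put $\bZ=g_0^{-1}\widehat\bX$, so that $\|\bZ-\bX\|=\delta$.

Let $G=\mathfrak S_m$. The matrix $\widehat\bX$ has at most $q$ distinct rows, and $\bZ$ has the same ones. In each interval $j$, choose $\dim V_j$ blocks and assign one of these rows to each of them. Whenever these values determine a unique matrix with columns in $V$, put this matrix in $\mathcal T$. Then $|\mathcal T|\le q^{2d}\le p^{2r^2p}$. Lemma~\ref{lem:interp}, applied on each interval, provides $\bM\in\mathcal T$ with
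\[
\|\bZ-\bM\|\le\sqrt{r+1}\,\|\bZ-\Pi_V\bZ\|\le\sqrt{r+1}\,(\tau+\delta).
\]
This proves \eqref{eq:templ}.

Let $G=O(m)$, and let $\Pi$ be the projection of $\R^\ell$ onto the row space of $\widehat\bX$, which has dimension at most $d$. Since $\bZ\Pi=\bZ$, we have $\|\bX-\bX\Pi\|\le\delta$. Since $\|\cdot\|_\alpha$ is a Hilbert norm, $\bX\Pi$ lies in the ellipsoid
\[
\Big\{\bM:\ \bM=\bM\Pi,\ \ \ell^{-1}\textstyle\sum_i\|\bM_i\|_\alpha^2\le1\Big\},
\]
where $\bM_i$ are the columns of $\bM$. Its semi-axes are the $a_j$, each repeated at most $d$ times. Put $\eta=C_0p^{-\alpha}$. Deleting the axes of length at most $\eta$ moves each point by at most $\eta$. Let $\mathcal T$ be a maximal $\eta$-separated subset of the remaining ellipsoid. Within its span, this ellipsoid contains the ball of radius $\eta$, so a comparison of volumes gives
\[
\log|\mathcal T|\le d\sum_{a_j>\eta}\log\frac{3a_j}{\eta}\le d\sum_{j\le p}\log\big(3(p/j)^\alpha\big)\le dp\,(\log3+\alpha).
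\]
Some element of $\mathcal T$ is within $\delta+2\eta$ of $\bX$, and \eqref{eq:templ} follows again.

\smallskip
\emph{Step 3: alignment.} For each $\bM\in\mathcal T$, let $g_\bM$ minimize $\|g\widehat\bX-\bM\|$ over $G$, and let $\mathcal L$ be the list of these elements. Let $\bM$ attain the minimum in \eqref{eq:templ} and put $g=g_\bM$. As $g_0^{-1}$ competes in the minimization, $\|g\widehat\bX-\bM\|\le\|\bZ-\bM\|$. Therefore
\begin{equation}\label{eq:emp}
\|gg_0\bX-\bX\|\le\delta+\|\bZ-\bM\|+\|\bM-\bX\|\le C(\tau+\delta).
\end{equation}

\smallskip
\emph{Step 4: from the sample to a new curve.} Put $U=\Pi_VX$ and $U_i=\Pi_VX_i$. On $V$, let $\Sigma=\E\,U\otimes U$ and $\widehat\Sigma=\ell^{-1}\sum_iU_i\otimes U_i$. Independent self-adjoint matrices $S_i$ satisfy $\E\,\tr\exp(\sum_iS_i)\le\tr\exp(\sum_i\log\E e^{S_i})$ \citep[Lemma~3.4]{Tropp12}. We take $S_0=\ell\Sigma/2$ and $S_i=-U_i\otimes U_i$. Since $\|U\|\le1$, we have $\E e^{S_i}\le I-\Sigma/2$ and hence $\log\E e^{S_i}\le-\Sigma/2$ for $i\ge1$. Thus $\E\,\tr\exp(\ell(\Sigma/2-\widehat\Sigma))\le d$. By Markov's inequality, with probability at least $1-p^{-2\alpha}$,
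\[
\Sigma\le2\widehat\Sigma+\frac{2(\nu+\log d)}{\ell}\,\Pi_V .
\]
On this event, every matrix $\Lambda$ with $\|\Lambda\|_{op}\le2$ satisfies
\[
\E_X\|\Lambda U\|^2\le2\|\Lambda\Pi_V\bX\|^2+8d(\nu+\log d)/\ell .
\]
Since $\|X-U\|\le\tau$ almost surely, it follows that $\E_X\|\Lambda X\|^2\le C(\|\Lambda\bX\|^2+\tau^2+p\log p/\ell)$. Taking $\Lambda=gg_0-I$ and using \eqref{eq:delta} and \eqref{eq:emp} gives \eqref{eq:list}.
\epf

\subsection{Learning Algorithm}

The candidates are combined by the mirror averaging rule of \citet{JRT08}. We need it for vector-valued labels, and Appendix~\ref{app:agg} gives the proof in that setting.

\begin{lemma}\label{lem:agg}
Let $\sigma^2\le m$, and let $f_1,\dots,f_M$ be fixed maps from $\R^m$ to its unit ball. There is a method $B_0$ using $\ell$ examples such that, for every $P$ with $\|Y\|\le1$,
\[
R(B_0,P)\le\min_jR(f_j,P)+\frac{20\log M}{\ell}.
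\]
\end{lemma}

Algorithm~\ref{alg} describes the whole method. Its first step destroys the time stamps. By the invariance of Haar measure, the method is $G$-multivariate.

\begin{algorithm}[h]
\caption{Multivariate Version of a Functional Method}
\label{alg}
\textbf{Input}: a method $A$ using $n$ examples, integers $p$ and $\ell$, $n+2\ell$ examples, a new attribute.
\begin{enumerate}
\item \textbf{Scrambling.} Draw $g_0,g_0'$ independently from the Haar measure of $G$. Apply $g_0$ to all the attributes and $g_0'$ to all the labels.
\item \textbf{Lists.} Apply Proposition~\ref{prop:list} to the first $\ell$ attributes and, separately, to the first $\ell$ labels. Call the lists $\mathcal L$ and $\mathcal L'$.
\item \textbf{Candidates.} For each $(g,g')\in\mathcal L\times\mathcal L'$, transform the next $n$ examples by $(g,g')$ and train $A$ on them, fixing its random seed. If $\widehat F$ is the resulting map, let $f_{g,g'}(x)$ be the projection of $g'^{-1}\widehat F(gx)$ onto the unit ball.
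\item \textbf{Aggregation.} Combine the maps $f_{g,g'}$ by Lemma~\ref{lem:agg}, using the last $\ell$ examples.
\item \textbf{Output.} Apply $g_0'^{-1}$ to the prediction at the new attribute.
\end{enumerate}
\end{algorithm}

\subsection{Generalization Analysis}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{th:main}}: Take $p=\lceil C_1k\rceil$ and $\ell=\lceil C_2(p+\sigma^2)h(p)/\eps\rceil$. We choose $C_1$, then $C_2$, then the constant in \eqref{eq:dense}, large enough that $p\le m$, $\sigma^2\le m$, the right side of \eqref{eq:list} is at most $\eps$, and
\[
16p^{-2\alpha}\le\eps/2,\qquad 20\log(|\mathcal L||\mathcal L'|)/\ell\le\eps/2 .
\]
Let $B$ be Algorithm~\ref{alg}. Fix $P\in\Pa$ and condition on $g_0,g_0'$. The scrambled data are examples from $P^{g_0,g_0'}$. With probability at least $1-4p^{-2\alpha}$, the lists contain $g$ and $g'$ such that $u=gg_0$ and $v=g'g_0'$ satisfy $\E\|uX-X\|^2\le\eps$ and $\E\|vY-Y\|^2\le\eps$.

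This pair depends on the data only through the first $\ell$ examples. Conditionally on them, the data passed to $A$ are independent examples from $P^{u,v}$, because the noise is rotation invariant. Moreover, the error of this candidate before projection is
\[
\big\|g'^{-1}\widehat F\big(g(g_0X+\sigma\xi)\big)-g_0'F_P(X)\big\|=\big\|\widehat F(uX+\sigma g\xi)-vF_P(X)\big\|,
\]
and projecting onto the unit ball cannot increase it. So the expected risk of $f_{g,g'}$ is at most $R(A,P^{u,v})\le R_\eps(A,P)$. When the lists contain no such pair, every candidate still has risk at most $4$. Lemma~\ref{lem:agg}, applied conditionally on the candidates, gives
\[
R(B,P)\le R_\eps(A,P)+16p^{-2\alpha}+\eps/2\le R_\eps(A,P)+\eps .
\]
Hence $N_G(\eps)\le2\ell\le C(k+\sigma^2)h(k)/\eps$.
\epf

\section{Operators That Are Hard for Multivariate Methods}
\label{sec:lower}

We now exhibit, for each of the two terms of the price, an operator that a multivariate method cannot learn with fewer examples, even when it is designed for this operator alone.

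\subsection{Building Scheme}

Let $\kappa\le m/6$ be a positive integer and $w=\lfloor m/(6\kappa)\rfloor$, so that $w/m\asymp1/\kappa$. Let $\phi(t)=t^r(1-t)^r$ on $[0,1]$ and $\phi=0$ elsewhere. Define
\[
\phi_j(t)=\phi(mt/w-j+1),\quad \psi_j=\bar\phi_j/\|\bar\phi_j\|\quad(j\le6\kappa),\qquad b_j=\frac{\psi_{3\kappa+j}-\psi_j}{\sqrt2}\quad(j\le3\kappa).
\]
The bumps $b_j$ have four properties.
\begin{enumerate}[(i)]
\item They are orthonormal and orthogonal to $\one$, and $\|x\|_\alpha\le C\kappa^\alpha\|x\|$ on their span.
\item They are translates of each other, with disjoint supports of $2w$ cells. Each cell contributes at most $C/w$ to $\|b_j\|^2$.
\item Every signed permutation of the $b_j$ is induced by a permutation of the cells. Every orthogonal map of their span extends to an element of $O(m)$ that fixes $\one$.
\item The integral $\int_0^1t\,b_j(t)\,dt$ does not depend on $j$ and is of order $\kappa^{-1/2}$.
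\end{enumerate}
Indeed, $\bar\phi_j$ is bounded by $1$ and has the same support and integral as $\phi_j$, so $\|\bar\phi_j\|^2\asymp\|\phi_j\|_{L^2}^2\asymp w/m$. This gives (ii) and (iv). A linear combination $f$ of the $\phi_j$ satisfies $\|f\|_{H^r}\le C\kappa^r\|f\|_{L^2}$, and the inequality $\|f\|_{H^\alpha}\le C\|f\|_{L^2}^{1-\alpha/r}\|f\|_{H^r}^{\alpha/r}$ gives (i). For (iii), note that exchanging the supports of $\psi_j$ and $\psi_{3\kappa+j}$ changes the sign of $b_j$.

For $i=1,2,3$, let $\mathcal E_i$ be the span of $b_{(i-1)\kappa+1},\dots,b_{i\kappa}$. A word $z\in\{\pm1\}^\kappa$ is written in $\mathcal E_i$ as the unit vector
\[
[z]_i=\kappa^{-1/2}\sum_{j=1}^\kappa z_j\,b_{(i-1)\kappa+j}.
\]

We use two facts about words. First, any set containing at least half of $\{\pm1\}^J$ contains $\frac12e^{J/8}$ or more words at mutual Hamming distance at least $J/4$. This follows by greedy selection, since a ball of radius $J/4$ has relative size at most $e^{-J/8}$. Second, there are absolute constants $c_0,\delta_0>0$ such that, for all large $\kappa$ and $D=\lfloor c_0\kappa\rfloor$, there is a code $\Enc:\{\pm1\}^D\to\{\pm1\}^\kappa$ that can be computed, and decoded from $\delta_0\kappa$ errors, in polynomial time \citep{Spi96}. In particular, distinct codewords written in $\mathcal E_i$ are at distance at least $2\sqrt{\delta_0}$.

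The statistical lower bounds all follow from one form of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $M\ge16$. Let $P_1,\dots,P_M$ be distributions and $g_1,\dots,g_M\in G$, and put $Q_i=P_i^{g_i,g_i}$. Suppose that the attribute has the same law under all the $Q_i$, that $\E\|F_{Q_i}(X)-F_{Q_j}(X)\|^2\ge\rho^2$ for $i\ne j$, and that the law of an example from each $Q_i$ has Kullback--Leibler divergence at most $\Delta$ from one fixed law. Then every $G$-multivariate method $B$ using $n\le\log M/(4\Delta)$ examples has $\max_iR(B,P_i)\ge\rho^2/8$.
\end{lemma}

\pf By \eqref{eq:inv}, $R(B,P_i)=R(B,Q_i)$. Average the prediction over the randomness of $B$ and the noise of the new attribute. This gives a function of $X$, determined by the training examples, whose risk is no larger. Guess $i$ by taking the $F_{Q_i}$ nearest to this function in mean square. A wrong guess implies a squared error of at least $\rho^2/4$. For uniform $i$, the mutual information between $i$ and the examples is at most $n\Delta$. By Fano's inequality the guess is wrong with probability at least $1-(n\Delta+\log2)/\log M\ge1/2$.
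\epf

\subsection{The Cost of Ambiguity}

The first construction stores about $\kappa h(\kappa)$ bits in the arrangement of the coordinates. Each attribute displays a part of this memory together with an address, and the label is the bit at that address. A multivariate method cannot see the memory, and has to learn the bits one by one.

\begin{lemma}\label{lem:store}
Let $\kappa$ be a large power of two. There are an absolute constant $\gamma\in(0,1]$, an integer $L$ with $c\,h(\kappa)\le L\le\kappa$, and unit vectors $x_1,\dots,x_L\in\mathcal E_1\oplus\mathcal E_2$ with the following property. For at least half of the tuples $(z_1,\dots,z_L)$ of words in $\{\pm1\}^\kappa$, some $g\in G$ preserves $\mathcal E_1\oplus\mathcal E_2$, fixes $\one$ and every vector of $\mathcal E_3$, and satisfies
\[
\Pi_{\mathcal E_1}\,g\,x_l=\gamma[z_l]_1,\qquad l=1,\dots,L .
\]
\end{lemma}

\pf View the tuple as a uniformly random $\kappa\times L$ sign matrix $\bZ$.

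For $G=\mathfrak S_m$, let $L$ be the largest integer with $4^L\le\kappa/2$. Attach a tag $\theta(j)\in\{\pm1\}^L$ to each $j\le2\kappa$, using every tag $2\kappa/2^L$ times, and put $x_l=(2\kappa)^{-1/2}\sum_{j\le2\kappa}\theta_l(j)b_j$. By Chebyshev's inequality, a given tag occurs more than $2\kappa/2^L$ times among the rows of $\bZ$ with probability at most $2^L/\kappa$. So with probability at least $1/2$ no tag does. We can then permute $b_1,\dots,b_{2\kappa}$ so that the tags in the first $\kappa$ positions are the rows of $\bZ$. This gives the claim with $\gamma=1/\sqrt2$.

For $G=O(m)$, let $L=\kappa$ and $x_l=b_l$. For a suitable absolute $\gamma$, the matrix $\Gamma=\gamma\kappa^{-1/2}\bZ$ has $\|\Gamma\|_{op}\le1$ with probability at least $1/2$ \citep{Ver12}. We let $g$ act on $\mathcal E_1\oplus\mathcal E_2$ by the orthogonal matrix
\[
\begin{pmatrix}\Gamma&(I-\Gamma\Gamma^*)^{1/2}\\(I-\Gamma^*\Gamma)^{1/2}&-\Gamma^*\end{pmatrix},
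\]
and as the identity on the orthogonal complement.
\epf

\begin{prop}\label{prop:amb}
Let $\kappa\le m/6$ be a large power of two and $0<\rho\le c\kappa^{-\alpha}$. There is a $1$-Lipschitz map $F$ from $\R^m$ to its unit ball, depending only on $\Pi_{\mathcal E_1\oplus\mathcal E_3}x$, with the following property. Every $G$-multivariate method using at most $c\,\kappa h(\kappa)/\rho^2$ examples has risk at least $\rho^2/8$ for some $P\in\Pa$ with $F_P=F$.
\end{prop}

\pf A memory is a tuple $s=(s_1,\dots,s_L)$ of words in $\{\pm1\}^D$. Given masks $\mu_1,\dots,\mu_L\in\{\pm1\}^\kappa$, put $z_l=\Enc(s_l)\mu_l$, where the product is entrywise. Call $s$ admissible if Lemma~\ref{lem:store} provides an element $g_s$ for this tuple. With uniformly random masks, each $s$ is admissible with probability at least $1/2$. We can thus fix masks for which at least half of the memories are admissible. Among them we select $M\ge\frac12e^{DL/8}$ at mutual Hamming distance at least $DL/4$.

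An address is a pair $(l,j)$ with $l\le L$ and $j\le D$. Since $LD\le2^D$, we may identify the addresses with distinct words of $\{\pm1\}^D$. Put $a=\rho/(\gamma\sqrt{\delta_0})$. For each address and each $\omega\in\{\pm1\}^D$, define the center
\[
x_{\omega,l,j}=a\big(\gamma[\Enc(\omega)\mu_l]_1+[\Enc(l,j)]_3\big).
\]
Distinct centers are at distance at least $2\rho$. Hence the terms of
\begin{equation}\label{eq:F}
F(x)=\sum_{\omega,l,j}\omega_j\,\big(\rho-\|\Pi_{\mathcal E_1\oplus\mathcal E_3}x-x_{\omega,l,j}\|\big)_+\,\one
\end{equation}
are nonzero on disjoint sets, and $F$ is $1$-Lipschitz and bounded by $\rho$.

For a selected memory $s$, define $P_s$ as follows. Draw a uniform address $(l,j)$, put
\[
X=a\big(g_sx_l+[\Enc(l,j)]_3\big),
\]
and let $Y=\pm\one$ with conditional mean $\rho\,s_{l,j}\one$. By (i), $P_s\in\Pa$ when $c$ is small. The projection of $X$ onto $\mathcal E_1\oplus\mathcal E_3$ is the center $x_{s_l,l,j}$, so $F_{P_s}(X)=F(X)$.

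Applying $g_s^{-1}$ leaves $Y$ unchanged and turns $X$ into $a(x_l+[\Enc(l,j)]_3)$, whose law does not depend on $s$. The resulting regression functions are at squared distance at least $4\rho^2\cdot\frac14=\rho^2$. A sign with mean $\pm\rho$ has divergence at most $\rho^2$ from a fair sign, and adding noise cannot increase the divergence. Lemma~\ref{lem:fano} applies with $\Delta=\rho^2$ and $\log M\ge c\,\kappa h(\kappa)$.
\epf

\subsection{The Cost of Smoothing}

The second operator is linear. It smooths the attribute and delays it:
\begin{equation}\label{eq:delay}
F(x)=\sum_{j=1}^\kappa\langle x,b_j\rangle\,b_{\kappa+j}.
\end{equation}

\begin{prop}\label{prop:noise}
Let $\sigma>0$, let $\kappa\le m/6$ be large, and let $0<\rho\le c\kappa^{-\alpha}$. There is $P\in\Pa$, with regression function \eqref{eq:delay}, on which every $G$-multivariate method using at most $c\,\sigma^2h(\kappa)/\rho^2$ examples has risk at least $\rho^2/8$.
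\end{prop}

\pf Let $P$ be the law of $X=\rho[z]_1$ and $Y=\rho[z]_2$ for a uniform word $z$. Let $J$ be the set of the $2w\kappa\ge m/6$ cells that support $\mathcal E_2$. For $g\in G$ put $\chi(g)=\kappa^{-1}\tr(\Pi_{\mathcal E_2}g)$, so that
\[
\E\|gY-g'Y\|^2=2\rho^2\big(1-\chi(g^{-1}g')\big).
\]
We claim that there is a closed subgroup $H\subset G$, acting only on the coordinates in $J$, in which the set $\{\chi>1/2\}$ has Haar measure at most $e^{-cm\,h(\kappa)}$.

For $G=O(m)$, take $H=SO(J)$. On this group, a function with Lipschitz constant $L_0$ for the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-c|J|t^2/L_0^2)$ \citep[Chapter~5]{Meckes19}. The function $\chi$ has mean zero and $L_0=\kappa^{-1/2}$, which proves the claim.

For $G=\mathfrak S_m$, split $J$ into $2w$ classes, each made of the $\kappa$ cells that occupy the same position in $b_{\kappa+1},\dots,b_{2\kappa}$. Let $H$ consist of the permutations of $J$ that preserve every class. By (ii), $\chi(g)\le C\,\mathrm{fix}(g)/(w\kappa)$, where $\mathrm{fix}(g)$ is the number of fixed cells in $J$. The number $f$ of fixed points of a uniform permutation satisfies $\E\,y^f\le e^{y-1}$ for $y\ge1$. With $y=\sqrt\kappa$, Markov's inequality bounds the measure of $\{\chi>1/2\}$ by
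\[
\exp\big(2w\sqrt\kappa-c\,w\kappa\log\kappa\big).
\]
This proves the claim for large $\kappa$, since $w\kappa\asymp m$.

Now take a maximal family $g_1,\dots,g_M\in H$ with $\chi(g_i^{-1}g_j)\le1/2$ for $i\ne j$. The translates of $\{\chi>1/2\}$ by the $g_i$ cover $H$, so $\log M\ge cm\,h(\kappa)$. Each $g_i$ fixes $X$, and the regression functions of the $P^{g_i,g_i}$ are at squared distance at least $\rho^2$. An example from $P^{g_i,g_i}$ has divergence $m\rho^2/(2\sigma^2)$ from an example with $Y=0$. Lemma~\ref{lem:fano}, with all the $P_i$ equal to $P$, concludes the proof.
\epf

\noindent\textbf{Proof of the lower bound in Theorem~\ref{th:main}}: Put $\rho^2=100\eps$, and let $\kappa\le k$ be the largest power of two with $\rho\le c\kappa^{-\alpha}$. Then $\kappa\asymp k$, and $\kappa$ is large when $\eps_0$ is small. Let $F$ be \eqref{eq:F} or \eqref{eq:delay}, and let $A$ use no examples and apply $F$ to the new noisy attribute. In both cases $F$ is $1$-Lipschitz and factors through a projection $\Pi$ of rank at most $2\kappa$, for which $\E\|\Pi\xi\|^2\le2\kappa/m$. If $F_P=F$, the error of $A$ under $P^{u,v}$ is at most
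\[
\|uX-X\|+\sigma\|\Pi\xi\|+\|F(X)-vF(X)\| .
\]
By \eqref{eq:dense}, $R_\eps(A,P)\le3(2\eps+2\sigma^2\kappa/m)\le9\eps$. So some $G$-multivariate method using $N_G(\eps)$ examples has risk at most $10\eps<\rho^2/8$ on all such $P\in\Pa$. Propositions~\ref{prop:amb} and~\ref{prop:noise} give $N_G(\eps)\ge c\max(k,\sigma^2)h(k)/\eps$.
\epf

\begin{rem}
Some tolerance is necessary for the price to be independent of $m$. Let $\sigma=0$. In the proof of Proposition~\ref{prop:amb}, take $\kappa\asymp m$ and $a\asymp\kappa^{-\alpha}$, and let the labels have mean $10\sqrt\eps\,s_{l,j}\one$, giving up the Lipschitz bound. A method that decodes the attribute has risk zero, while a multivariate method needs $c\,m\,h(m)/\eps$ examples to reach risk $\eps$.
\end{rem}

\subsection{Running Time}

Algorithm~\ref{alg} tries exponentially many arrangements. The next theorem shows that no general conversion can run in polynomial time. It combines a code with a pseudorandom function, a device also used by \citet{DNV19} for robust classification.

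\begin{theo}\label{th:time}(computational price)\\
Assume that one-way functions exist. Let $\sigma=0$, and let $m=m(\kappa)\ge6\kappa$ be a polynomial in $\kappa$. There are $1$-Lipschitz maps $F_\kappa:\R^m\to\R^m$, computable in polynomial time, with the following property. For every order-blind method running in time polynomial in $\kappa$, and all large $\kappa$, some $P\in\Pa$ with $Y=F_\kappa(X)$ gives it risk at least $c\kappa^{-2\alpha}$.
\end{theo}

Thus, for $\eps$ a small multiple of $\kappa^{-2\alpha}$, accuracy $\eps$ cannot be reached in time polynomial in $1/\eps$, although on a dense grid a polynomial number of examples is enough by Theorem~\ref{th:main}.

\medskip
\pf One-way functions yield a family $f_s:\{\pm1\}^D\to\{\pm1\}$, $s\in\{\pm1\}^D$, computable in polynomial time, such that for uniform $s$ no polynomial-time algorithm with oracle access distinguishes $f_s$ from a uniformly random function with non-negligible advantage \citep{GGM86,HILL99}. Define $F_\kappa$ as in \eqref{eq:F}, with centers
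\[
x_{s,j}=a\big([\Enc(s)]_1+[\Enc(j)]_3\big),\qquad s,j\in\{\pm1\}^D,
\]
and signs $f_s(j)$. Here $a\asymp\kappa^{-\alpha}$ is chosen so that the centers have rational coordinates and $\|x_{s,j}\|_\alpha\le1$, and $\rho$ is a rational number in $[a\sqrt{\delta_0}/2,\,a\sqrt{\delta_0}]$. If the projection of $x$ is within $\rho$ of a center, the signs of its coefficients differ from those of the center in at most $\delta_0\kappa$ places. Decoding therefore finds the only term that can be nonzero, and $F_\kappa$ can be evaluated to any precision in polynomial time.

Let $P_s$ be the law of $(x_{s,j},\rho f_s(j)\one)$ for uniform $j$. By (iii), a permutation of the cells turns it into the law $Q_s$ of
\[
\Big(a\big([(1,\dots,1)]_1+[\Enc(j)]_3\big),\ \rho f_s(j)\one\Big),
\]
which can be sampled with oracle access to $f_s$. Suppose that a method $B$ as in the statement has risk at most $\rho^2/4$ on all the $P_s$, for infinitely many $\kappa$. By \eqref{eq:inv} the same holds on all the $Q_s$. The sign of $\langle\widehat Y,\one\rangle$ then equals $f_s(j)$ at a new point $j$ with probability at least $3/4$. If $f_s$ is replaced by a random function, this probability is at most $1/2+n2^{-D}$, where the number $n$ of examples is polynomial in $\kappa$. This distinguishes the two oracles, a contradiction.
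\epf

\section{Applications}
\label{sec:appl}

We return to the two settings that motivate this work. In this section $\sigma=0$, $m\ge n$, and $n$ is large.

\subsection{Operator-valued Kernels}

Solving $N_G(\eps)\asymp n$ for $\eps$ gives
\[
\eps_n=\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\quad\text{for }G=\mathfrak S_m,\qquad\qquad \eps_n=n^{-\frac{2\alpha}{2\alpha+2}}\quad\text{for }G=O(m).
\]
Up to the logarithm, these are the classical rates for estimating one smooth curve and one smooth surface.

Call a nonnegative operator-valued kernel $K$ on $\R^m$ regular if, for all $x$ and $z$,
\[
\|K(x,x)\|_{op}\le1,\qquad \|K(x,x)-K(x,z)-K(z,x)+K(z,z)\|_{op}\le\|x-z\|^2 .
\]
The first condition is the boundedness assumption of \citet{Kadri16}. The second says that the functions in the unit ball $\mathcal F_K$ of the reproducing kernel Hilbert space are $1$-Lipschitz. Neither separability nor a bound on the trace is required.

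\begin{corrol}\label{cor:kernel}
\begin{enumerate}[\normalfont (i)]
\item Let $\mathcal F$ be any class of $1$-Lipschitz maps. Suppose that a method $A$ using $\lfloor n/2\rfloor$ examples satisfies
\[
R(A,Q)\le\inf_{F\in\mathcal F}\E\|F(X)-F_Q(X)\|^2+e_n
\]
for all $Q$ with $\|X\|,\|Y\|\le1$. Then some $G$-multivariate method using $n$ examples has risk at most $e_n+C\eps_n$ on every $P\in\Pa$ with $F_P\in\mathcal F$.
\item There is a regular kernel $K$, with a one-dimensional reproducing kernel Hilbert space, such that every $G$-multivariate method using $n$ examples has risk at least $c\eps_n$ on some $P\in\Pa$ with $F_P\in\mathcal F_K$.
\item Consider the rate $O(n^{-1/2})$, uniformly over $m\ge n$, regular kernels $K$, and $P\in\Pa$ with $F_P\in\mathcal F_K$, where the method may depend on $K$. Functional methods attain it for every $\alpha>0$. Order-blind methods attain it if and only if $\alpha>1/2$. Rotation-blind methods attain it if and only if $\alpha\ge1$.
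\end{enumerate}
\end{corrol}

\pf For (i), inequality \eqref{eq:lip} gives $R_\eps(A,P)\le4\eps+e_n$. Apply Theorem~\ref{th:main} with $\eps$ a multiple of $\eps_n$ large enough that $N_G(\eps)\le n/2$.

For (ii), apply Proposition~\ref{prop:amb} with $\kappa\asymp\eps_n^{-1/(2\alpha)}$ and $\rho^2$ a small multiple of $\eps_n$, and take $K(x,z)=F(x)\otimes F(z)$. This kernel is regular, and $\mathcal F_K=\{\theta F:|\theta|\le1\}$.

For (iii), the loss $F\mapsto\|F(x)-y\|^2$ is convex and $4$-Lipschitz on $\mathcal F_K$ when $\|y\|\le1$. Averaged projected stochastic gradient descent on $j$ examples then has expected excess risk at most $4/\sqrt j$ \citep[Chapter~14]{SB14}. So (i) holds with $e_n=O(n^{-1/2})$. By (i) and (ii), multivariate methods attain this rate exactly when $\eps_n=O(n^{-1/2})$.
\epf

Part (i) also shows that, whenever such a guarantee $e_n$ is no better than $\eps_n$, a multivariate method achieves it up to a constant. This covers all guarantees with logarithmic rates, for every $\alpha>0$.

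\subsection{The Functional Linear Model}

Linear models can be learned faster than $\eps_n$, so the corollary leaves room for a functional advantage. This advantage is real, already for labels that are constant in time. For $s>0$, let $\mathcal M_s$ be the set of $P\in\Pa$ for which $Y$ is a multiple of $\one$ and $F_P(x)=\langle\beta,x\rangle\one$ with $\|\beta\|_s\le1$. Constants may now depend on $s$. \citet{CY12} pointed out that principal component methods suffer when the slope is not aligned with the covariance. The next result shows that, in the worst case, every multivariate method loses the whole benefit of a smooth slope.

\begin{theo}\label{th:linear}(multivariate minimax rate of the linear model)\\
For every $s>0$ and both groups $G$, the minimax risk over $\mathcal M_s$ among $G$-multivariate methods is of order $n^{-(2\alpha+1)/(2\alpha+2)}$. Functional ridge regression has risk at most $Cn^{-(2\alpha+2s+1)/(2\alpha+2s+2)}$ on $\mathcal M_s$.
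\end{theo}

\pf The upper bounds are standard. Suppose that the features, the parameter and the noise variance of a linear model are bounded by $1$, and let $\lambda_j$ be the eigenvalues of the second moment of the features. For $\lambda\ge1/n$, ridge regression has risk at most $4\lambda+2n^{-1}\sum_j\lambda_j/(\lambda_j+\lambda)$ \citep[Theorem~1]{MR22}. If $\lambda_j\le Cj^{-b}$ with $b>1$, this is $O(n^{-b/(b+1)})$ for $\lambda=n^{-b/(b+1)}$.

By Lemma~\ref{lem:approx}, $\Sigma=\E\,X\otimes X$ satisfies $\sum_{j>rp}\lambda_j(\Sigma)\le Cp^{-2\alpha}$, and so $\lambda_j(\Sigma)\le Cj^{-2\alpha-1}$. Ordinary ridge regression is rotation-blind and has $b=2\alpha+1$. For the functional estimator, write $\|\beta\|_s=\|T^{-1/2}\beta\|$, where $\lambda_j(T)\le\min(1,Cj^{-2s})$ by the same lemma. Penalizing $\|\beta\|_s^2$ amounts to using the features $T^{1/2}X$. As $\lambda_{2j-1}(T^{1/2}\Sigma T^{1/2})\le\lambda_j(T)\lambda_j(\Sigma)$, we get $b=2\alpha+2s+1$.

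For the lower bound, let $\beta$ consist of the cell averages of $t\mapsto ct$, with $c$ such that $\|\beta\|_s\le1$. Let $\kappa=\lceil n^{1/(2\alpha+2)}\rceil$, and let $a$ be a small multiple of $\kappa^{-\alpha}$. By (iv), $\rho=a\langle\beta,b_j\rangle$ does not depend on $j$, and $\rho^2\asymp a^2/\kappa$. For $z\in\{\pm1\}^\kappa$, let $X=az_jb_j$ with $j$ uniform in $\{1,\dots,\kappa\}$, and let $Y=\pm\one$ with conditional mean $\rho z_j\one$. This defines $P_z\in\mathcal M_s$. By (iii), a permutation of the cells removes the signs $z_j$ from the attribute. Select $\frac12e^{\kappa/8}$ or more words $z$ at mutual distance at least $\kappa/4$. Lemma~\ref{lem:fano} applies with $\Delta=\rho^2$, because $n\rho^2$ is a small multiple of $\kappa$ at most. It gives risk at least $\rho^2/8\asymp\kappa^{-2\alpha-1}$.
\epf

\section{Conclusion}

We have measured the value of the functional viewpoint in examples, for densely sampled smooth curves and all methods at once. Ignoring the order of the grid costs about as much as estimating one more curve, and ignoring the coordinate system about as much as estimating one more surface. This price is negligible in models that are harder to learn than that. In simpler models, such as the linear one, treating curves as vectors can change the rate. For methods limited to polynomial time, the loss can be far larger.

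These results have limits. The upper bound concerns the information carried by the time stamps, and it does not say that familiar multivariate methods are competitive. The operators of Proposition~\ref{prop:amb} and Theorem~\ref{th:time} are built for the purpose, so it would be useful to know for which common kernels the conversion can be made efficient. We have not determined the price on grids too coarse for condition~\eqref{eq:dense}, nor for curves observed at different times. We leave these questions for future work.

\appendix

\section{Proofs of Lemmas~\ref{lem:approx} and~\ref{lem:interp}}
\label{app:approx}

For Lemma~\ref{lem:approx}, we use the Bramble--Hilbert inequality \citep{DS80}. On an interval $I$, the $L^2$ distance from $f$ to the polynomials of degree less than $\lceil\alpha\rceil$ is at most $C|I|^\alpha|f|_{H^\alpha(I)}$. The squared seminorms over disjoint intervals sum to at most $\|f\|^2_{H^\alpha}$.

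Cut the grid into $p$ nearly equal intervals, each of length at most $2/p$. Cut each interval into $p^{r-1}$ nearly equal blocks, or into single cells if it has fewer than $p^{r-1}$ cells. Every block is then a single cell or has length at most $4p^{-r}$. Let $\Pi_b$ denote averaging over the blocks, and let $V_j$ be the image under $\Pi_b$ of the polynomials of degree less than $r$ on the $j$-th interval.

Let $x=\bar f$. There is a piecewise polynomial $f_p$ with $\|f-f_p\|_{L^2}\le Cp^{-\alpha}\|f\|_{H^\alpha}$ and $\Pi_bf_p\in V$. The vector $x-\Pi_bf$ consists of the cell averages of $f-\Pi_bf$, and it vanishes on blocks that are single cells. The same inequality, with exponent $\min(\alpha,1)$, gives
\[
\|x-\Pi_bf\|\le Cp^{-r\min(\alpha,1)}\|f\|_{H^\alpha}\le Cp^{-\alpha}\|f\|_{H^\alpha}.
\]
Hence $\|x-\Pi_bf_p\|\le Cp^{-\alpha}\|f\|_{H^\alpha}$, as required. Finally, $a_1\le1$, and the min-max principle gives $a_j\le Cp^{-\alpha}$ for $j>rp$. So $a_j\le C_0j^{-\alpha}$.
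\epf

For Lemma~\ref{lem:interp}, use the Euclidean norm $|\cdot|$, and let the columns of $\mathbf B$ be an orthonormal basis of $U$. By the Cauchy--Binet formula, the numbers $\det(\mathbf B_S)^2$, $|S|=d_0$, sum to $1$. Let $z$ be a column of $\bZ$. If $\mathbf B_S$ is invertible and $t\notin S$, then
\[
\big|\det[\mathbf B,z]_{S\cup\{t\}}\big|=|\det\mathbf B_S|\cdot\big|(z-\mathbf B\mathbf B_S^{-1}z_S)_t\big| .
\]
Summing the squares over these $S$ and $t$, and using the Cauchy--Binet formula again,
\[
\sum_S\det(\mathbf B_S)^2\,|z-\mathbf B\mathbf B_S^{-1}z_S|^2\le(d_0+1)\det\big([\mathbf B,z]^*[\mathbf B,z]\big)=(d_0+1)\,|z-\Pi_Uz|^2 .
\]
Sum over the columns of $\bZ$ and choose a set $S$ that does at least as well as the weighted average.
\epf

\section{Proof of Lemma~\ref{lem:agg}}
\label{app:agg}

Let $(W_i,Z_i)$, $i\le\ell$, be the examples and put $\eta=1/20$. Define probability weights
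\[
\pi_{ij}\propto\exp\Big(-\eta\sum_{i'<i}\|f_j(W_{i'})-Z_{i'}\|^2\Big),\qquad \tilde f_i=\sum_j\pi_{ij}f_j .
\]
The method $B_0$ predicts with $\ell^{-1}\sum_i\tilde f_i$. Put
\[
S_i=\sum_j\pi_{ij}\exp\Big(-\eta\big(\|f_j(W_i)-Z_i\|^2-\|\tilde f_i(W_i)-Z_i\|^2\big)\Big).
\]
Condition on the earlier examples, on $W_i$ and on the noiseless attribute $X_i$. Write $\mu=F_P(X_i)$, $e=Z_i-\mu$, $d_j=f_j(W_i)-\tilde f_i(W_i)$ and $y_j=-2\eta\langle d_j,\tilde f_i(W_i)-\mu\rangle$. The $j$-th exponent in $S_i$ is
\[
y_j-\eta\|d_j\|^2+2\eta\langle d_j,e\rangle .
\]
Hoeffding's lemma for $Y_i$ and the Gaussian formula for the noise give
\[
\E e^{2\eta\langle d_j,e\rangle}\le e^{2\eta^2(1+\sigma^2/m)\|d_j\|^2}\le e^{4\eta^2\|d_j\|^2}.
\]
We also have $|y_j|\le2/5$ and $y_j^2\le16\eta^2\|d_j\|^2=(\eta-4\eta^2)\|d_j\|^2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the conditional expectation of $S_i$ is at most $\sum_j\pi_{ij}(1+y_j)=1$. Hence $\E\log S_i\le0$.

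The normalizing constants of the weights telescope, so for every $j$
\[
\sum_i\log S_i\ge-\log M+\eta\sum_i\big(\|\tilde f_i(W_i)-Z_i\|^2-\|f_j(W_i)-Z_i\|^2\big).
\]
Take expectations. As $e$ is conditionally centered, we obtain
\[
\frac1\ell\sum_i\E R(\tilde f_i,P)\le R(f_j,P)+\frac{20\log M}{\ell},
\]
and the convexity of the risk concludes the proof.
\epf

\begin{thebibliography}{99}

\bibitem[Abbe and Boix-Adser\`a(2022)]{AB22}
E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. In \emph{NeurIPS}, 2022.

\bibitem[Cai and Yuan(2011)]{CY11}
T.~T. Cai and M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics}, 39(5):2330--2355, 2011.

\bibitem[Cai and Yuan(2012)]{CY12}
T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{Journal of the American Statistical Association}, 107:1201--1216, 2012.

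\bibitem[Chen et~al.(2011)]{CCMW11}
K.~Chen, K.~Chen, H.-G. M\"uller, and J.-L. Wang. Stringing high-dimensional data for functional analysis. \emph{Journal of the American Statistical Association}, 106:275--284, 2011.

\bibitem[Degwekar et~al.(2019)]{DNV19}
A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. In \emph{COLT}, 2019.

\bibitem[Derezi\'nski and Warmuth(2017)]{DW17}
M.~Derezi\'nski and M.~K. Warmuth. Unbiased estimates for linear regression via volume sampling. In \emph{NIPS}, 2017.

\bibitem[Dupont and Scott(1980)]{DS80}
T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation}, 34:441--463, 1980.

\bibitem[Ferraty and Vieu(2006)]{FV06}
F.~Ferraty and P.~Vieu. \emph{Nonparametric Functional Data Analysis}. Springer, 2006.

\bibitem[Gao et~al.(2015)]{GLZ15}
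C.~Gao, Y.~Lu, and H.~H. Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43(6):2624--2652, 2015.

\bibitem[Goldreich et~al.(1986)]{GGM86}
O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33(4):792--807, 1986.

\bibitem[H{\aa}stad et~al.(1999)]{HILL99}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4):1364--1396, 1999.

\bibitem[Juditsky et~al.(2008)]{JRT08}
A.~Juditsky, P.~Rigollet, and A.~B. Tsybakov. Learning by mirror averaging. \emph{Annals of Statistics}, 36(5):2183--2206, 2008.

\bibitem[Kadri et~al.(2016)]{Kadri16}
H.~Kadri, E.~Duflos, P.~Preux, S.~Canu, A.~Rakotomamonjy, and J.~Audiffren. Operator-valued kernels for learning from functional response data. \emph{Journal of Machine Learning Research}, 17(20):1--54, 2016. arXiv:1510.08231.

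\bibitem[Le~Roux et~al.(2007)]{LeRoux07}
N.~Le~Roux, Y.~Bengio, P.~Lamblin, M.~Joliveau, and B.~K\'egl. Learning the 2-D topology of images. In \emph{NIPS}, 2007.

\bibitem[Li et~al.(2021)]{LZA21}
Zhiyuan Li, Y.~Zhang, and S.~Arora. Why are convolutional nets more sample-efficient than fully-connected nets? In \emph{ICLR}, 2021.

\bibitem[Li et~al.(2024)]{LMMG24}
Zhu Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Liu(2026)]{Liu26}
Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

\bibitem[Meckes(2019)]{Meckes19}
E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[Mourtada and Rosasco(2022)]{MR22}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360:1055--1063, 2022.

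\bibitem[Ng(2004)]{Ng04}
A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \emph{ICML}, 2004.

\bibitem[Ramsay and Silverman(2005)]{RS05}
J.~O. Ramsay and B.~W. Silverman. \emph{Functional Data Analysis}. Springer, second edition, 2005.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Spielman(1996)]{Spi96}
D.~A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 42(6):1723--1731, 1996.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Vershynin(2012)]{Ver12}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

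\bibitem[Yan and Yao(2026)]{YY26}
S.~Yan and F.~Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

\end{thebibliography}

\end{document}
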